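# TS-PAUSE: The Exact Regret of Privacy-Aware Active User Selection for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Active user selection in federated learning (FL) can balance latency, generalization, and privacy through a reward that favors rarely selected users. Such a reward has a side effect: it drives competing sets of users toward a tie, removing the gaps on which logarithmic regret rests. We ask how much regret these ties force, and which selection rule pays the least. We show that, on almost every instance, the optimal regret after $n$ rounds is $(2W+o(1))\sqrt n$. Here $W$ is the value of an optimal transport problem between a Gaussian estimation error and the equilibrium law of the selected sets. The lower bound covers all policies. It is attained, constant included, by a Thompson sampling rule, TS-PAUSE, which never solves the transport problem. We also find the exact asymptotics of greedy selection, whose constant can be arbitrarily worse, and of the PAUSE algorithm. The regret of PAUSE can grow as $\sqrt{n\log n}$ on a fixed instance, which disproves its logarithmic regret bound.

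## I. Introduction

In FL, a server trains a model by repeatedly aggregating the updates of remote users [3]. Each round lasts as long as its slowest participant, and each participation leaks some privacy. The choice of participants therefore matters, and when latencies are unknown it is commonly treated as a multi-armed bandit (MAB) problem [4].

Ben Ami, Cohen, and Zhao [2] added to the latency reward a generalization term that decreases with a user's participation frequency. Peleg *et al.* [1] added a privacy term and proposed PAUSE, an upper confidence bound (UCB) algorithm. Both works measure regret against a Genie that knows the mean speeds and picks the best set for the current history. Both state logarithmic bounds, whose proofs use a fixed gap between the Genie's set and its competitors.

The generalization term works against any such gap, since a set that is ahead gets selected until it is no longer ahead. This raises our question: *what is the price of the ties that the reward itself creates, and how should a server break them?*

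Existing theory does not determine this price. For bandits with a concave objective, optimistic Frank–Wolfe methods control the suboptimality of the final frequencies [5], [6]. We will see that this quantity is only a lower-order part of the regret. Thompson sampling (TS) [8] attains the Lai–Robbins constant [7] in classical problems [9], and has logarithmic regret in combinatorial ones [10], but these results concern fixed gaps. Precise regret formulas for UCB appear in [11]. Closest in spirit is the work of Abe, Ariu, and Wang [12], who compute the exact $\sqrt n$ coefficient of the cumulative duality gap of a TS rule in zero-sum matrix games. Neither of the last two models has a history-dependent reward.

We prove an instance-wise lower bound of $2W\sqrt n$ for all policies, and show that TS attains it. The result holds for every number of selected users, both for the Genie's latency score and for the true expected speed of a round. The reason TS is optimal is unusual. TS, greedy selection, and PAUSE sample the users at the same limiting frequencies, so they collect the same information to first order. The noise of TS helps because it steers the generalization rewards to a dual solution of the transport problem.

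Several tools are borrowed. The transport value is a maximal correlation functional [13], whose duality with expected maxima is known in discrete choice theory [14]. Our regret decomposition uses Frank–Wolfe telescoping, as in [6]. The lower bound combines local asymptotic normality [16] with the translation argument used to study superefficiency [15].

Section II presents the model, and Section III derives the regret limit. Section IV introduces TS-PAUSE and compares it with greedy selection and PAUSE. Section V evaluates an example, and Section VI concludes.

*Notation:* $\mathbf 1_S$ is the indicator vector of a set $S$, $\|\cdot\|$ is the Euclidean norm, and $\Rightarrow$ is convergence in law. The letters $c,c'$ denote positive constants that may depend on the instance. All limits hold for a fixed number of users.

## II. System Model and Preliminaries

### A. Preliminaries: Privacy-Aware User Selection

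Let $\mathbb K=\{1,\dots,K\}$, and let $\mathbb V$ be the family of its subsets of size $m$, where $1\le m<K$. In round $t$ the server selects $S_t\in\mathbb V$ and observes the latencies $\tau_{k,t}\ge\tau_{\min}>0$ of the users $k\in S_t$. Latencies are independent across users and i.i.d. over time.

Let $T_k(t)$ count the selections of user $k$ up to round $t$. Put $x_k(t)=T_k(t)/t$ and $x(0)=0$. The generalization and privacy rewards of [1] are

$$g_k(t)=|d_k-x_k(t)|^\beta\operatorname{sign}(d_k-x_k(t)),\qquad p_k(t)=\psi(T_k(t)).$$

Here $\beta\ge1$, and the targets $d_k$ are proportional to the dataset sizes and sum to $m$. A user spends the privacy budget $\epsilon_j$ at its $j$th participation, and $\psi(i)=\sum_{j>i}\epsilon_j/\sum_{j\ge1}\epsilon_j$ is the fraction that remains.

We assume $\psi(i)=o(i^{-1/2})$. This covers the geometric schedule of [1], as well as $\epsilon_j\propto j^{-a}$ for $a>3/2$.

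### B. Preliminaries: Latency Scores

Each latency is summarized by a known statistic $X_{k,t}=\phi(\tau_{k,t})\in[0,1]^J$. Its mean $\theta_k$ and covariance $\Sigma_k\succ0$ are unknown. Their empirical versions are $\hat\theta_k(t)$ and $\hat\Sigma_k(t)$, set to zero before the first observation.

The latency score of $S$ is $f_S(\theta)$. The known function $f_S:\mathbb R^{KJ}\to\mathbb R$ is $L$-Lipschitz, depends only on $(\theta_k)_{k\in S}$, and is a polynomial near almost every point. There are two main examples.

- **F1 (slowest mean).** Here $X_{k,t}=\tau_{\min}/\tau_{k,t}$ is the speed, and $f_S(\theta)=\min_{k\in S}\theta_k$. This is the score of the Genie in [1], [2].
- **F2 (expected round speed).** Speeds take known values $\omega_0<\dots<\omega_J$, and the $j$th entry of $X_{k,t}$ indicates a speed of at least $\omega_j$. With arguments clipped to $[0,1]$,
$$f_S(\theta)=\omega_0+\sum_{j=1}^J(\omega_j-\omega_{j-1})\prod_{k\in S}\theta_{k,j}=\mathbb E\Big[\frac{\tau_{\min}}{\max_{k\in S}\tau_{k,t}}\Big].$$

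In either example a known constant may be added to each $f_S$, such as the cluster penalty of [1].

### C. Problem Formulation

For $\alpha>0$ and $\gamma\ge0$, the score of a set and the regret of a policy are

$$C_t(S)=f_S(\theta)+\frac1m\sum_{k\in S}\big(\alpha g_k(t-1)+\gamma p_k(t-1)\big),\tag{1}$$

$$R_\theta(n)=\mathbb E\sum_{t=1}^n\Big[\max_{S\in\mathbb V}C_t(S)-C_t(S_t)\Big].\tag{2}$$

The Genie is scored on the learner's history, as in [2] and in the proof of [1, Thm. 3]. In [1] the Genie selects by F1 but is paid the realized round speed. We treat both consistent alternatives, F1 and F2. For $m=1$ the distinction disappears, and (2) is the regret of [1].

PAUSE uses F1. It maximizes (1) with $\theta_k$ replaced by $\hat\theta_k(t-1)+h_k(t-1)$, where

$$h_k(t)=\sqrt{(m+1)\log t/T_k(t)},$$

and $h_k(t)=\infty$ if $T_k(t)=0$. Our goal is the smallest achievable leading term of (2), together with a policy that achieves it.

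## III. The Regret Limit

We define the transport constant in Subsection III-A and state the lower bound in Subsection III-B. Subsection III-C specializes the constant to F1.

### A. Equilibrium and Transport Constant

The function

$$H(x)=-\frac{\alpha}{m(\beta+1)}\sum_k|d_k-x_k|^{\beta+1}$$

is strictly concave, has a Lipschitz gradient on $[0,1]^K$, and satisfies $\partial_kH(x(t))=\alpha g_k(t)/m$. For a distribution $q$ on $\mathbb V$, put

$$F_\theta(q)=\sum_Sq_Sf_S(\theta)+H\Big(\sum_Sq_S\mathbf 1_S\Big).$$

Let $F^*(\theta)$ be its maximum and $Q^*$ the convex set of maximizers. By strict concavity, all $q\in Q^*$ have the same frequency vector $x^*=\sum_Sq_S\mathbf 1_S$, which is continuous in $\theta$. Let $I=\{k:x_k^*>0\}$.

First-order optimality gives

$$v_S^*:=f_S(\theta)+H(x^*)+\langle\nabla H(x^*),\mathbf 1_S-x^*\rangle-F^*(\theta)\le0.$$

Every $q\in Q^*$ is supported on the *tied sets* $\mathcal T=\{S:v_S^*=0\}$. Under F1, we call $\ell(S)=\arg\min_{k\in S}\theta_k$ the *straggler* of $S$.

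**Definition 1.** The vector $\theta$ is *regular* if the following hold.

- **R1.** All $f_S$ are polynomials near $\theta$, and $F^*$ is differentiable at $\theta$.
- **R2.** For $S\in\mathcal T$, the function $f_S$ depends near $\theta$ only on $\theta_I=(\theta_k)_{k\in I}$.
- **R3** (under F1 only). The straggler of each tied set is also the straggler of a set in the support of some $q\in Q^*$.

**Lemma 1.** *Lebesgue-almost every $\theta$ is regular.*

*Proof:* See Appendix A. ∎

Let $\theta$ be regular and $q\in Q^*$. The map $\theta'\mapsto F^*(\theta')-F_{\theta'}(q)$ has a minimum at $\theta$. Writing $\nabla_I$ for the gradient in $\theta_I$, we conclude that

$$G_S:=\nabla_If_S(\theta)-\nabla_IF^*(\theta)\quad\text{satisfies}\quad\sum_Sq_SG_S=0.\tag{3}$$

Let $Z\sim\mathcal N(0,\Omega)$, where $\Omega=\operatorname{diag}(\Sigma_k/x_k^*)_{k\in I}$. This is the limiting estimation error at the frequencies $x^*$. The *transport constant* is

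$$W=\max_{q\in Q^*}\mathcal W(q),\qquad\mathcal W(q)=\max_{S\sim q}\mathbb E\langle G_S,Z\rangle,\tag{4}$$

where the second maximum is over all couplings of $Z$ with a random set $S$ of law $q$.

**Proposition 1.** *Under F1 or F2, if $\theta$ is regular and $x_k^*<1$ for all $k$, then $W>0$. Moreover, $x^*\in(0,1)^K$ whenever $d\in(0,1)^K$ and*

$$\max_Sf_S(\theta)-\min_Sf_S(\theta)<\frac{\alpha}{m(\beta+1)}\min_k\min\{d_k,1-d_k\}^{\beta+1}.$$

*Proof:* Fix $q\in Q^*$. Each $\nabla f_S$ is nonzero and supported on the users of $S$, and no user belongs to every set in the support of $q$. Hence the support contains sets $S,S'$ with $G_S\ne G_{S'}$.

Start from the independent coupling, whose value is zero. Move conditional mass $\min(q_S,q_{S'})$ from $S'$ to $S$ when $\langle G_S-G_{S'},Z\rangle>0$, and in the other direction otherwise. The marginals are preserved and the value becomes positive.

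For the second claim, $d$ is a convex combination of the vectors $\mathbf 1_S$, and $H(d)=0$. Thus $\min_Sf_S\le F^*\le\max_Sf_S+H(x^*)$, which excludes $x_k^*\in\{0,1\}$. ∎

### B. Regret Analysis

Let $\hat q_n$ be the empirical law of $S_1,\dots,S_n$, and put $\Gamma_n=F^*(\theta)-F_\theta(\hat q_n)\ge0$. Shift all scores by a common amount:

$$v_S(t)=C_t(S)+H(x(t-1))-\langle\nabla H(x(t-1)),x(t-1)\rangle-F^*(\theta).$$

**Lemma 2.** *For every history and every $q\in Q^*$,*

$$\sum_Sq_Sv_S(t)\ge0,\qquad\sum_{t=1}^nv_{S_t}(t)=-n\Gamma_n+o(\sqrt n),\tag{5}$$

*where the error is uniform in the history and in $\theta$. In particular, $\max_Sv_S(t)\ge0$ and*

$$\sum_{t=1}^n\Big[\max_SC_t(S)-C_t(S_t)\Big]=\sum_{t=1}^n\max_Sv_S(t)+n\Gamma_n+o(\sqrt n).\tag{6}$$

*Proof:* Concavity of $H$ and $p_k\ge0$ give $\sum_Sq_Sv_S(t)\ge F_\theta(q)-F^*(\theta)=0$. Since $x(t)-x(t-1)=(\mathbf 1_{S_t}-x(t-1))/t$,

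$$tH(x(t))-(t-1)H(x(t-1))=H(x(t-1))+\langle\nabla H(x(t-1)),\mathbf 1_{S_t}-x(t-1)\rangle+O(1/t).$$

Sum this over $t$. The privacy rewards collected are at most $\gamma K\sum_{i<n}\psi(i)=o(\sqrt n)$. This proves (5), and (6) follows. ∎

A policy tailored to one instance has zero regret there, so a lower bound must range over a family of instances. Fix arbitrary latency laws $\nu_k$ as in Section II, and consider their tilts $e^{\langle\lambda,\phi\rangle-A_k(\lambda)}\nu_k$, where $A_k$ normalizes. The means of these laws parametrize them, and $\theta$ then ranges over a bounded open set $\Theta$. Under F2, this family contains all speed distributions with full support.

**Theorem 1.** *For any sequence of policies, which may know the family and the horizon $n$, and any Borel set $\mathcal A\subseteq\Theta$,*

$$\liminf_{n\to\infty}\frac1{\sqrt n}\int_{\mathcal A}R_\theta(n)\,d\theta\ge2\int_{\mathcal A}W(\theta)\,d\theta.\tag{7}$$

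*In particular, every policy satisfies $\limsup_nR_\theta(n)/\sqrt n\ge2W(\theta)$ for almost every $\theta\in\Theta$.*

*Proof:* See Appendix C. ∎

By Proposition 1, under F1 or F2 no policy has logarithmic regret on a positive-measure set of instances in which every equilibrium frequency is below one.

### C. Special Case: The Slowest-Mean Score

Under F1 we have $\nabla f_S=\mathbf 1_{\{\ell(S)\}}$. By (3), the straggler has the same law $\pi$ under all $q\in Q^*$. By R3, the support of $\pi$ is $\mathcal B=\{\ell(S):S\in\mathcal T\}$.

A coupling of $Z$ with the straggler extends to a coupling with the whole set. Hence the transport over $\binom Km$ sets reduces to one over at most $K$ users:

$$W=\max_{\ell\sim\pi}\mathbb E[Z_\ell],\qquad Z_k\sim\mathcal N(0,\Sigma_k/x_k^*)\ \text{independent}.\tag{8}$$

## IV. TS-PAUSE

We describe the algorithm in Subsection IV-A, state its guarantee in Subsection IV-B, and discuss the results in Subsection IV-C.

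### A. Thompson Sampling Algorithm

TS-PAUSE replaces the confidence bounds of PAUSE by a draw from a Gaussian approximation of the posterior. A small amount of forced sampling keeps the estimates consistent.

> **Algorithm 1: TS-PAUSE at round $t$**
>
> 1. Draw independent $N_{k,t}\sim\mathcal N(0,\mathrm{Id}_J)$ for $k\in\mathbb K$, and set
> $$\tilde\theta_{k,t}=\hat\theta_k(t-1)+\Big(\frac{\hat\Sigma_k(t-1)}{\max\{1,T_k(t-1)\}}\Big)^{1/2}N_{k,t}.$$
> 2. If some user has $T_k(t-1)<t^{1/3}$, select any set containing such a user. The round is then called *forced*.
> 3. Otherwise, select a maximizer of (1) with $\theta$ replaced by $\tilde\theta_t$.
> 4. Run the FL round with the privacy budgets $\{\epsilon_j\}$, and update the statistics.

Deleting the noise in Step 1 gives the *greedy* rule. The privacy accounting of [1] is unchanged, since selection uses only latencies and counts. Under F1 without added constants, Step 3 takes $O(K\log K)$ operations using Pivot-and-Fill [1, Alg. 2].

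### B. Theoretical Analysis

**Optimality:** TS-PAUSE meets the limit of Theorem 1 without knowing the horizon or the family of latency laws.

**Theorem 2.** *For all latency laws whose mean vector $\theta$ is regular, TS-PAUSE satisfies*

$$R_\theta(n)=(2W+o(1))\sqrt n,\qquad n\,\mathbb E\Gamma_n=o(\sqrt n).$$

*Proof:* See Appendix D. ∎

**Comparison:** The same argument determines the regret of the two deterministic rules.

**Theorem 3.** *Assume F1, and let $\theta$ be regular.*

*(a) The greedy rule has $R_\theta(n)=\big(2\,\mathbb E\max_{k\in\mathcal B}Z_k+o(1)\big)\sqrt n$.*

*(b) If $I=\mathbb K$, then PAUSE has*

$$R_\theta(n)=(2U+o(1))\sqrt{(m+1)\,n\log n},\qquad U=\sum_{k\in\mathcal B}\frac{\pi_k}{\sqrt{x_k^*}}-\min_{k\in\mathcal B}\frac1{\sqrt{x_k^*}}.$$

*Proof:* See Appendix D. ∎

### C. Discussion

The generalization rewards act as prices, which move until the selected sets follow an equilibrium law. Under TS-PAUSE, this means that the maximizer of the Gaussian-perturbed scores has that law. This is the optimality condition for the dual of (4). The perturbation has the same limiting law as the estimation error, so the same prices are also optimal against that error.

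Greedy selection instead equalizes the estimated scores. By (8), it is optimal only if $\arg\max_{k\in\mathcal B}Z_k$ happens to have law $\pi$.

PAUSE equalizes the optimistic scores, which leaves the true scores apart by the differences between the confidence widths. We have $U>0$ as soon as two stragglers have different frequencies. The proof of [1, Thm. 3] obtains a fixed score gap by granting the Genie an additive bonus, but that bonus is absent from the comparisons made by the algorithm. In [2], a fixed gap is assumed.

Our results are asymptotic, and we give no rate for the $o(1)$ terms. We do not claim an efficient implementation of Step 3 under F2.

## V. Numerical Example

Take F1 with $K=2$, $m=1$, equal datasets, and $0<\theta_1-\theta_2<2^{1-\beta}\alpha$. The optimal mixture is unique and has full support, so $\theta$ is regular, and

$$\pi_1=x_1^*=\frac12+\Big(\frac{\theta_1-\theta_2}{2\alpha}\Big)^{1/\beta}.$$

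The best coupling in (8) picks user 1 on the upper tail of $Z_1-Z_2$. Let $\sigma^2=\Sigma_1/x_1^*+\Sigma_2/x_2^*$, and let $z$ be the standard normal quantile of level $x_1^*$. Then

$$W=\frac{\sigma}{\sqrt{2\pi}}\,e^{-z^2/2},\qquad\mathbb E\max(Z_1,Z_2)=\frac{\sigma}{\sqrt{2\pi}}.$$

Greedy selection thus loses the factor $e^{z^2/2}$, which is unbounded as $x_1^*\to1$.

The table evaluates the leading terms for $\alpha=1$, $\beta=2$, and $\Sigma_1=\Sigma_2=0.01$. The entries come from the formulas, not from simulation.

| $\theta_1-\theta_2$ | $x_1^*$ | TS-PAUSE (optimal) | Greedy | PAUSE |
|---|---|---|---|---|
| 0.02 | 0.60 | $0.158\sqrt n$ | $0.163\sqrt n$ | $0.328\sqrt{n\log n}$ |
| 0.18 | 0.80 | $0.140\sqrt n$ | $0.199\sqrt n$ | $0.632\sqrt{n\log n}$ |
| 0.405 | 0.95 | $0.095\sqrt n$ | $0.366\sqrt n$ | $0.487\sqrt{n\log n}$ |

Taking the two speed laws to be translates of each other makes the mean latencies distinct, as [1] requires. Each row is then a counterexample to [1, Thm. 3].

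## VI. Conclusion

A reward that rotates users also keeps them tied. We determined the regret forced by these ties, with its exact constant, on almost every instance. Thompson sampling attains this limit because its noise makes the generalization rewards solve a transport problem. Greedy selection can lose an arbitrarily large constant factor, and PAUSE can lose a factor of order $\sqrt{\log n}$.

## Appendix

### A. Proof of Lemma 1

*R1.* The function $F^*$ is $L$-Lipschitz, so R1 holds almost everywhere by Rademacher's theorem and the assumption on $f_S$.

*R2.* Fix $S$, a subset $I\subseteq\mathbb K$, and a rational open box on which $f_S$ is a polynomial $P$ involving coordinates outside $I$. There are countably many such choices. Consider the points of the box at which $x^*$ has support $I$ and $v_S^*=0$. They form a Borel set.

At these points, $x^*$ and $F^*$ agree with those of the problem restricted to subsets of $I$, and so are functions of $\theta_I$. The equation $v_S^*=0$ thus reads $P(\theta)=\chi(\theta_I)$ for some function $\chi$. For almost every $\theta_I$, the polynomial $P(\theta_I,\cdot)$ is nonconstant and has null level sets. By Fubini's theorem the set is null.

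*R3.* Fix a strict ordering of the means and a set $S$, and let $k=\ell(S)$. Let $\mathcal E$ consist of the points with this ordering at which $S$ is tied and some optimal mixture never has straggler $k$. This set is relatively closed and contains the failures of R3 for $S$.

Suppose two points of $\mathcal E$ differ only in coordinate $k$. Each of the two corresponding mixtures has the same value at both points, so both are optimal at both. Hence $x^*$ and $F^*$ agree at the two points. But $f_S$ differs, so $S$ cannot be tied at both. Thus $\mathcal E$ meets each line in direction $k$ at most once, and is null. ∎

### B. Auxiliary Lemmas

Fix a regular $\theta$. The maximum defining $\mathcal W(q)$ is attained, by weak compactness of the couplings and uniform integrability. Mixing couplings shows that $\mathcal W$ is concave. It is also continuous: a set of law $q$ can be changed into one of law $q'$ on an event of probability $\|q-q'\|_1/2$, and Cauchy–Schwarz bounds the effect.

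Let $\mathcal U$ be the class of functions

$$u(z)=\max_{S\in\mathcal T}\{w_S+\langle G_S,z\rangle\},\qquad\text{where }\sum_Sq_Sw_S\ge0\ \text{ for all }q\in Q^*.$$

These functions are convex and $2L$-Lipschitz. By (3), they are nonnegative and $\mathcal U$ is closed under translations of $z$. Put $\Delta(u)=\mathbb Eu(Z)-W$.

**Lemma B.1.**

*(a) Every $u\in\mathcal U$ has $\Delta(u)\ge0$. For $M>0$, it also has $\mathbb E\min\{M,u(Z)\}\ge W_M$, where*

$$W_M=W-\mathbb E\big(W+2L\|Z\|+2L\,\mathbb E\|Z\|-M\big)^+$$

*increases to $W$ as $M\to\infty$.*

*(b) There is a Lipschitz function $u^*$ with $\mathbb Eu^*(Z)=W$ and the following property. For each $\eta>0$ there is $c_\eta$ such that, for all $u\in\mathcal U$ and all $z$,*

$$|u(z)-u^*(z)|\le\eta(1+\|z\|^2)+c_\eta\Delta(u).$$

*(c) Under F1, let $u^0(z)=\max_{k\in\mathcal B}z_k-\langle\pi,z\rangle$. Then $|u(z)-u^0(z)|\le c\,u(0)$ for all $u\in\mathcal U$ and all $z$.*

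*Proof:* (a) Let $(S^*,Z)$ attain (4), with $S^*\sim q^*$. The slack $\varsigma_u=u(Z)-w_{S^*}-\langle G_{S^*},Z\rangle$ is nonnegative, and

$$\Delta(u)=\mathbb E\varsigma_u+\sum_Sq_S^*w_S\ge\mathbb E\varsigma_u\ge0.$$

The function $u-\Delta(u)$ lies below $u$, has mean $W$, and is at most $W+2L\|z\|+2L\,\mathbb E\|Z\|$. This gives the truncated bound.

(b) Suppose $\Delta(u_j)\to0$. By the Arzelà–Ascoli theorem, every subsequence has a locally uniform limit point $u$. This limit is convex and $2L$-Lipschitz, with $\mathbb Eu(Z)=W$. For every $z$,

$$u_j(z)\ge u_j(Z)+\langle G_{S^*},z-Z\rangle-\varsigma_{u_j},$$

and $\varsigma_{u_j}\to0$ almost surely along a further subsequence. Hence $G_{S^*}$ is a subgradient of $u$ at $Z$, so $\nabla u(Z)=G_{S^*}$ almost surely.

Since $Z$ has a positive density, any two such limits have the same gradient almost everywhere. They also have the same mean, so they coincide. Call the common limit $u^*$. If no sequence with $\Delta(u_j)\to0$ exists, take $u^*\equiv W$.

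For any $u\in\mathcal U$, the difference $u-u^*$ is $4L$-Lipschitz with mean $\Delta(u)$. Therefore

$$|u(z)-u^*(z)|\le\Delta(u)+c(1+\|z\|).$$

This proves the claim outside a ball whose radius $r$ depends on $\eta$. By the convergence just shown, there is $\delta>0$ such that $\Delta(u)\le\delta$ implies $|u-u^*|\le\eta$ on that ball. If $\Delta(u)>\delta$, the last display is at most $(1+c(1+r)/\delta)\Delta(u)$ on the ball.

(c) Here $\langle G_S,z\rangle=z_{\ell(S)}-\langle\pi,z\rangle$. For $S\in\mathcal T$ we have $w_S\le u(0)$ and $\ell(S)\in\mathcal B$, so $u\le u^0+u(0)$. Now fix $q\in Q^*$. From $\sum_Sq_Sw_S\ge0$ we get $w_S\ge-u(0)/q_S$ whenever $q_S>0$. Each $k\in\mathcal B$ is the straggler of such a set, which gives the lower bound. ∎

Define $\zeta_t=\sqrt t\,(\hat\theta_I(t-1)-\theta_I)$.

**Lemma B.2.** *If $x(t-1)\to x^*$ in probability, possibly along a sequence of policies, then $\zeta_t\Rightarrow Z$.*

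*Proof:* Realize each user's observations as an i.i.d. sequence that is read in order. By Kolmogorov's maximal inequality, the centered sum of the first $T_k(t-1)$ terms differs by $o_{\mathbb P}(\sqrt t)$ from that of the first $\lfloor x_k^*t\rfloor$ terms. The latter sums are independent over $k$. The central limit theorem and Slutsky's lemma give the claim. ∎

### C. Proof of Theorem 1

*Reduction.* Discarding a null set and splitting $\mathcal A$ into finitely many parts, we may assume that all its points are regular and share the same $I$. There $W$ is upper semicontinuous, hence measurable.

Pass to a subsequence that attains the lower limit in (7), which we may assume finite. By Markov's inequality and the Borel–Cantelli lemma, along a further subsequence almost every $\theta\in\mathcal A$ satisfies

$$R_\theta(n)\le n^{2/3}\quad\text{for all large }n.\tag{C.1}$$

Fix $s\in(0,1]$, $M>0$, and $r>1$, and put $t=\lceil sn\rceil$. Writing $v^\theta$ to show the dependence on $\theta$, define

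$$D_n(\theta)=\mathbb E_\theta\min\{M,\sqrt t\max_Sv_S^\theta(t)\}\in[0,M],$$

with $D_n=0$ outside $\Theta$. Let $B_r$ be the ball of radius $r$ in the coordinates of $I$, and let $\varphi$ be the density of $Z$.

*Local bound.* Fix $\theta$ satisfying (C.1). The regret of each round is nonnegative, so (6) gives $\mathbb E_\theta\Gamma_{t-1}\to0$. Hence $x(t-1)\to x^*$ in probability, and $\zeta_t\Rightarrow Z$.

Replacing $\theta$ by $\theta+h/\sqrt t$ changes the natural parameter $\lambda_k$ of user $k\in I$ by $\delta_k=\Sigma_k^{-1}h_k/\sqrt t+O(1/t)$. Uniformly in $h\in B_r$, the log-likelihood ratio of the first $t-1$ rounds is

$$\begin{aligned}
&\sum_{k\in I}T_k(t-1)\big[\langle\delta_k,\hat\theta_k(t-1)\rangle-A_k(\lambda_k+\delta_k)+A_k(\lambda_k)\big]\\
&\qquad=h^\top\Omega^{-1}\zeta_t-\tfrac12h^\top\Omega^{-1}h+o_{\mathbb P}(1)=\log\frac{\varphi(h-\zeta_t)}{\varphi(\zeta_t)}+o_{\mathbb P}(1).
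\end{aligned}$$

For a fixed history, $v_S^\theta(t)$ depends on $\theta$ only through $f_S-F^*$. By R1, uniformly in the history and in $h\in B_r$,

$$\sqrt t\max_Sv_S^{\theta+h/\sqrt t}(t)\ge u(h)-o(1),\qquad u(h):=\max_{S\in\mathcal T}\{\sqrt t\,v_S^\theta(t)+\langle G_S,h\rangle\}.$$

By (5), the random function $u$ belongs to $\mathcal U$. Changing measure gives

$$\int_{B_r}D_n\Big(\theta+\frac h{\sqrt t}\Big)dh\ge\mathbb E_\theta\Big[\frac{\mathbf 1\{\|\zeta_t\|\le r-\sqrt r\}}{\varphi(\zeta_t)}\int_{B_r}\min\{M,u(h)\}\,\varphi(h-\zeta_t)\,dh\Big]-o(1).$$

Here the $o_{\mathbb P}(1)$ error costs only $o(1)$, because the bracket is bounded.

Apply Lemma B.1(a) to $u(\zeta_t+\cdot)\in\mathcal U$. On the indicated event, the inner integral is at least $\big(W_M-M\,\mathbb P(\|Z\|>\sqrt r)\big)^+$. Since $\zeta_t\Rightarrow Z$, the expectation of the fraction tends to the volume $|B_{r-\sqrt r}|$. Therefore

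$$\liminf_n\frac1{|B_r|}\int_{B_r}D_n\Big(\theta+\frac h{\sqrt t}\Big)dh\ge(1-r^{-1/2})^{|I|J}\big(W_M-M\,\mathbb P(\|Z\|>\sqrt r)\big)^+.\tag{C.2}$$

*Integration.* Shifting the argument by $h/\sqrt t$ changes $\int_{\mathcal A}D_n$ by at most $M\,|\mathcal A\,\triangle\,(\mathcal A+h/\sqrt t)|$. This tends to zero uniformly in $h\in B_r$. Integrate (C.2) over $\mathcal A$ using Fatou's lemma, then let $r\to\infty$ and $M\to\infty$. We obtain

$$\liminf_na_{n,\lceil sn\rceil}\ge\int_{\mathcal A}W\,d\theta,\qquad\text{where }a_{n,t}=\sqrt t\int_{\mathcal A}\mathbb E_\theta\max_Sv_S^\theta(t)\,d\theta\ge0.$$

By (6),

$$\frac1{\sqrt n}\int_{\mathcal A}R_\theta(n)\,d\theta\ge\int_0^1\Big(\frac n{\lceil sn\rceil}\Big)^{1/2}a_{n,\lceil sn\rceil}\,ds-o(1).$$

Fatou's lemma and $\int_0^1s^{-1/2}ds=2$ prove (7).

If the last claim of the theorem failed, there would be $\eta>0$, $n_0$, and a set of positive measure on which $W$ is bounded and $R_\theta(n)\le(2W-\eta)\sqrt n$ for all $n\ge n_0$. This contradicts (7). ∎

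### D. Proof of Theorems 2 and 3

We treat the three rules together. Let $\tilde\theta_t$ be the vector that the rule substitutes for $\theta$ in (1). Put $b_k=(x_k^*)^{-1/2}$ and $\xi_t=\Omega^{1/2}(N_{k,t})_{k\in I}$. The vector $\xi_t$ has the law of $Z$ and is independent of the first $t-1$ rounds. Define $\rho_t$, $y_t$, and $\kappa$ by the following table, and let $\Lambda_n=\sum_{t\le n}\rho_t$.

| Rule | $\rho_t$ | $y_t$ | $\kappa$ | $\Lambda_n\sim$ |
|---|---|---|---|---|
| TS-PAUSE | $t^{-1/2}$ | $\zeta_t$ | 1 | $2\sqrt n$ |
| Greedy | $t^{-1/2}$ | $\zeta_t$ | 0 | $2\sqrt n$ |
| PAUSE | $\sqrt{(m+1)\log(t+1)/t}$ | $b$ | 0 | $2\sqrt{(m+1)n\log n}$ |

**Step 1: Consistency.** We show that for every $\delta>0$,

$$\mathbb P\Big(\Gamma_{t-1}+\|\tilde\theta_t-\theta\|+\max_kp_k(t-1)>\delta\Big)=O(t^{-7/4}).\tag{D.1}$$

By (6), $t\Gamma_t$ is at most the pathwise regret up to round $t$, plus $o(\sqrt t)$.

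For TS-PAUSE and greedy, at most $K(t^{1/3}+1)$ of the first $t$ rounds are forced. For large $t$, some round in $[t/2,t]$ is therefore unforced, so $\min_kT_k(t-1)\ge(t/2)^{1/3}$. This controls $p_k$. Hoeffding's inequality, summed over the possible counts, and the Gaussian tail bound give, for each fixed $\eta>0$,

$$\mathbb P(\|\tilde\theta_t-\theta\|>\eta)\le ce^{-c't^{1/3}}.$$

An unforced round $s$ has regret at most $2L\|\tilde\theta_s-\theta\|$. A union bound over $s\in[\sqrt t,t]$, with $\eta$ small, proves (D.1).

For PAUSE, Hoeffding's inequality gives $|\hat\theta_k(s)-\theta_k|\le h_k(s)$ for all $k$, except with probability $2Ks^{1-2(m+1)}\le2Ks^{-3}$. These bounds thus hold for all $s\ge t^{7/8}$ with probability $1-O(t^{-7/4})$.

On that event, optimism bounds the regret of round $s+1$ by $2\max_{k\in S_{s+1}}h_k(s)$. Apart from at most $K$ rounds involving a new user, these bounds sum to $O(\sqrt{t\log t})$. Hence $\Gamma_{t-1}=O(t^{-1/8})$. Since $I=\mathbb K$, all counts are then of order $t$, and (D.1) follows.

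Let $\mathcal G_t$ be the complement of the event in (D.1). Choose $\delta$ so small that, for large $t$, the following hold on $\mathcal G_t$.

- $T_k(t-1)\ge x_k^*t/2$ for all $k\in I$.
- $\tilde\theta_t$ lies in the neighborhood given by R1 and R2.
- All maximizers of $v_S(t)$, and of $v_S(t)+f_S(\tilde\theta_t)-f_S(\theta)$, lie in $\mathcal T$.

The last property holds because both quantities are close to $v_S^*$.

Put $e(t)=\hat\theta_I(t)-\theta_I$. The process $T_k(t)e_k(t)$ is a martingale with second moment at most $Jt$, and $e(t)$ is bounded. With (D.1) and Lemma B.2, this gives

$$\mathbb E\|e(t)\|^2=O(1/t),\qquad\sup_t\mathbb E\|\zeta_t\|^2<\infty,\qquad\zeta_t\Rightarrow Z.\tag{D.2}$$

**Step 2: Two correlations.** We show that

$$\sum_{t\le n}\rho_t\,\mathbb E\langle G_{S_t},\xi_t\rangle\le(W+o(1))\Lambda_n,\qquad\sum_{t\le n}\rho_t\,\mathbb E\langle G_{S_t},y_t\rangle=o(\Lambda_n).\tag{D.3}$$

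Let $\bar q_n=\Lambda_n^{-1}\sum_{t\le n}\rho_t\operatorname{law}(S_t)$. Since $\rho_t$ decreases, summation by parts writes $\bar q_n$ as a convex combination of the vectors $\mathbb E\hat q_t$, with vanishing weight on each fixed $t$. By (D.1) and the convexity of $Q^*$, the distance from $\bar q_n$ to $Q^*$ tends to zero.

The pair $(S_t,\xi_t)$ is a coupling as in (4). By concavity of $\mathcal W$, the first sum in (D.3) is at most $\Lambda_n\mathcal W(\bar q_n)$, and continuity gives the first bound. For PAUSE, the second sum equals $\Lambda_n\langle\sum_S\bar q_{n,S}G_S,b\rangle$, which is $o(\Lambda_n)$ by (3).

For the other two rules, $\rho_ty_t=e(t-1)$. Let $Y_t=\sum_{s\le t}G_{S_s}$. Then $\|Y_t\|\le2Lt$, and (3) and (D.1) give $\mathbb E\|Y_t\|^2=o(t^2)$. Summation by parts yields

$$\sum_{t\le n}\langle G_{S_t},e(t-1)\rangle=\langle Y_n,e(n)\rangle-\sum_{t\le n}\langle Y_t,e(t)-e(t-1)\rangle.$$

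The first term has expectation $o(\sqrt n)$, by Cauchy–Schwarz and (D.2). The increment $e_k(t)-e_k(t-1)$ is zero for $k\notin S_t$, and otherwise equals

$$\frac{X_{k,t}-\theta_k-e_k(t-1)}{T_k(t)}.$$

Both $Y_t$ and $T_k(t)$ are determined before $X_{k,t}$ is drawn, so the part $X_{k,t}-\theta_k$ contributes zero in expectation. Splitting on $\mathcal G_t$, the remaining part contributes in absolute value at most

$$\frac ct\,\mathbb E\big[\|Y_t\|\,\|e(t-1)\|\big]+ct\,\mathbb P(\mathcal G_t^c)=o(t^{-1/2}).$$

Summing over $t$ completes the proof of (D.3).

**Step 3: The balance inequality.** Define

$$u_t(z)=\max_{S\in\mathcal T}\Big\{\frac{v_S(t)}{\rho_t}+\langle G_S,y_t+z\rangle\Big\}.$$

By (3) and (5), $u_t\in\mathcal U$. It is determined by the first $t-1$ rounds. On $\mathcal G_t$ we have $\max_Sv_S(t)=\rho_tu_t(-y_t)$, and both sides are always bounded. Thus (6) gives

$$R_\theta(n)=\sum_{t\le n}\rho_t\,\mathbb Eu_t(-y_t)+n\,\mathbb E\Gamma_n+o(\Lambda_n).\tag{D.4}$$

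On $\mathcal G_t$, put $z_t=(\tilde\theta_{I,t}-\theta_I)/\rho_t$. There the quantities $(t\hat\Sigma_k(t-1)/T_k(t-1))^{1/2}$ and, for PAUSE, $h_k(t-1)/\rho_t$ are bounded. They converge in probability to $(\Sigma_k/x_k^*)^{1/2}$ and $b_k$, respectively. With (D.2), this shows that

$$\mathbb E\big[\|z_t-y_t-\kappa\xi_t\|^2;\ \mathcal G_t\big]\to0.$$

By R1 and R2, on $\mathcal G_t$ and for $S\in\mathcal T$,

$$\frac{f_S(\tilde\theta_t)-f_S(\theta)}{\rho_t}=\langle G_S,z_t\rangle+\langle\nabla_IF^*(\theta),z_t\rangle+O(\rho_t\|z_t\|^2).$$

The middle term does not depend on $S$. In an unforced round in which $\mathcal G_t$ holds, the selection rule therefore implies

$$u_t(\kappa\xi_t)\le\frac{v_{S_t}(t)}{\rho_t}+\langle G_{S_t},y_t+\kappa\xi_t\rangle+c\|z_t-y_t-\kappa\xi_t\|+c\rho_t\|z_t\|^2.$$

The last two terms, restricted to $\mathcal G_t$, have expectation $o(1)$.

In every other round, the same inequality holds with these two terms replaced by $c\rho_t^{-1}(1+\kappa\|\xi_t\|^2/t)$, since $v_S(t)$ and $\rho_ty_t$ are bounded. After multiplication by $\rho_t$, these replacements contribute $O(n^{1/3})$ in total expectation.

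Multiply the inequality by $\rho_t$, sum over $t$, and apply (5) and (D.3). This gives

$$\sum_{t\le n}\rho_t\,\mathbb Eu_t(\kappa\xi_t)+n\,\mathbb E\Gamma_n\le(\kappa W+o(1))\Lambda_n.\tag{D.5}$$

**Step 4: Theorem 2.** Here $\kappa=1$. Since $\xi_t$ is independent of $u_t$, we have $\mathbb Eu_t(\xi_t)=W+\mathbb E\Delta(u_t)$. Both $\Delta(u_t)$ and $\Gamma_n$ are nonnegative, so (D.5) gives

$$\sum_{t\le n}\rho_t\,\mathbb E\Delta(u_t)=o(\Lambda_n),\qquad n\,\mathbb E\Gamma_n=o(\Lambda_n).$$

Lemma B.1(b) holds pointwise, so it applies even though $u_t$ and $\zeta_t$ are dependent. With (D.2), it gives

$$\sum_{t\le n}\rho_t\,\mathbb E\big|u_t(-\zeta_t)-u^*(-\zeta_t)\big|\le(c\eta+o(1))\Lambda_n$$

for every $\eta>0$. By (D.2) and the symmetry of $Z$, we have $\mathbb Eu^*(-\zeta_t)\to\mathbb Eu^*(Z)=W$. Substitution in (D.4) gives $R_\theta(n)=(W+o(1))\Lambda_n$.

**Step 5: Theorem 3.** Here $\kappa=0$. Since $u_t(0)\ge0$, (D.5) shows that both $\sum_{t\le n}\rho_t\,\mathbb Eu_t(0)$ and $n\,\mathbb E\Gamma_n$ are $o(\Lambda_n)$. By Lemma B.1(c), we may replace $u_t$ by $u^0$ in (D.4).

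For greedy, (D.2) gives $\mathbb Eu^0(-\zeta_t)\to\mathbb E\max_{k\in\mathcal B}Z_k$. For PAUSE, $u^0(-b)=U$. The values of $\Lambda_n$ in the table complete the proof. ∎
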